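# Sample Size Thresholds for Prediction in Gaussian Matrix-Variate Regressions and Envelope Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bilinear regression of a matrix response on a $p_1\times p_2$ matrix predictor can be fitted with far fewer than $p_1p_2$ observations, and envelopes reduce its parameters further. We ask how small the sample size $n$ can be when the predictors are standard normal and the errors are matrix normal. The squared canonical correlations of the model form a table $\mathbf C$, whose spectral norm gives the threshold $n-1=\sqrt{p_1p_2}/\|\mathbf C\|_s$. Below it, no estimator asymptotically improves on the zero estimator in worst-case prediction risk, even if the covariance matrices, the envelopes and the coefficient matrices up to right rotations are known. Above it, a polynomial-time estimator using this knowledge does. We assume that $p_1$ and $p_2$ grow at the same rate, that the standardized coefficient matrices have comparable ranks and bounded condition numbers, and that either $n\to\infty$ or the nonzero canonical correlations are equal and bounded away from one. We also give a finite-sample lower bound that needs none of these assumptions. It rests on a Gaussian comparison inequality for corners of random orthogonal matrices.

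**Key Words:** Canonical correlation; envelope model; matrix-variate regression; minimax lower bound; phase transition.

## 1 Introduction

Studies that record a matrix on each subject often have large matrices and few subjects. For such data, Ding and Cook (2018) proposed the bilinear regression of $\mathbf Y\in\mathbb R^{r\times m}$ on $\mathbf X\in\mathbb R^{p_1\times p_2}$, together with an envelope version. They proved efficiency gains for fixed dimensions as $n\to\infty$. They also observed that the model can be fitted when $n<p_1p_2$. When all four dimensions agree, the sample size they require does not grow with the dimension. This leaves open how many observations are needed before any fit can predict.

Hoff (2015) studied the multilinear version of the model. Chen and Tang (2024) obtained error bounds for large responses, assuming $n\gg p_1p_2$. Bettache and Butucea (2023) treated two-sided regression with a single observed matrix. Drton et al. (2021) and Derksen and Makam (2021) found exact sample sizes for the existence of the Kronecker covariance MLE. These results do not locate the onset of prediction.

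Sharp thresholds are available in related problems, including spiked matrices (Benaych-Georges and Nadakuditi, 2012; Perry et al., 2018; Yang et al., 2026) and spectral methods for multi-index models with vector predictors (Krzakala et al., 2026). With rank-one coefficients our problem is matrix sensing, which Schülke et al. (2016) analyzed by the replica method. At the other extreme, when both standardized coefficients are multiples of orthogonal matrices, the second moment of the likelihood ratio is a group integral of a familiar kind (Diaconis and Shahshahani, 1994; Aharony et al., 2004). An envelope model generally lies between these extremes. Its coefficients may have any rank, and its canonical correlations need not be equal.

In this article, we first prove a finite-sample lower bound for coefficients of arbitrary rank. We then show that the spectral norm of the table of squared canonical correlations gives the exact threshold for balanced, well-conditioned Gaussian models in which only the right singular vectors of the coefficients and the intercept are unknown. The result covers all ranks, provided that $n$ diverges, however slowly, or that the correlations are equal and bounded away from one. The lower bounds use the second moment method, as in Perry et al. (2018). The matching estimator adapts the long-walk statistics of Mossel et al. (2018) and Hopkins and Steurer (2017).

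Section 2 formulates the problem and constructs the estimator. Section 3 reviews the algebraic facts that we use. Section 4 states the results, and Section 5 applies them to envelope models. All proofs are in the Supplement that follows.

## 2 Prediction in matrix-variate regression

### 2.1 Model formulation

We observe $n\ge2$ independent pairs from

$$\mathbf Y=\boldsymbol\mu+\boldsymbol\beta_1\mathbf X\boldsymbol\beta_2^T+\boldsymbol\varepsilon,\qquad \mathrm{vec}(\boldsymbol\varepsilon)\sim N(0,\boldsymbol\Sigma),\quad \boldsymbol\Sigma=\boldsymbol\Sigma_2\otimes\boldsymbol\Sigma_1>0. \tag{2.1}$$

The predictor is independent of $\boldsymbol\varepsilon$ and has independent standard normal elements, as in the simulations of Ding and Cook (2018). Let $N=n-1$ and $\boldsymbol\nu=\boldsymbol\beta_2\otimes\boldsymbol\beta_1\neq0$.

Fix a parameter value. Its *orbit* consists of the models with the same $\boldsymbol\Sigma$, any $\boldsymbol\mu$, and coefficients $(\boldsymbol\beta_1\mathbf O_1,\boldsymbol\beta_2\mathbf O_2)$, where the $\mathbf O_j$ are orthogonal. Define

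$$\mathcal M=\inf_{\hat{\boldsymbol\nu}}\ \sup_{\text{orbit}}\ \frac{\mathrm E\|\boldsymbol\Sigma^{-1/2}(\hat{\boldsymbol\nu}-\boldsymbol\nu)\|_F^2}{\|\boldsymbol\Sigma^{-1/2}\boldsymbol\nu\|_F^2}.$$

The numerator is the standardized error in predicting the regression effect at a new predictor. The zero estimator shows that $\mathcal M\le1$. Estimators may depend on the orbit, so a lower bound on $\mathcal M$ holds for every larger parameter space.

### 2.2 The table of canonical correlations

Let $d_j=\mathrm{rank}(\boldsymbol\beta_j)$, and take the singular value decompositions $\boldsymbol\Sigma_j^{-1/2}\boldsymbol\beta_j=\mathbf G_j\mathbf D_j\mathbf A_j$. Here $\mathbf D_1=\mathrm{diag}(a_1,\ldots,a_{d_1})$, $\mathbf D_2=\mathrm{diag}(b_1,\ldots,b_{d_2})$, and $\mathbf A_j\in\mathbb R^{d_j\times p_j}$ has orthonormal rows. Of these factors, only the $\mathbf A_j$ vary over the orbit.

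The nonzero canonical correlations between $\mathrm{vec}(\mathbf X)$ and $\mathrm{vec}(\mathbf Y)$ are $\rho_{jk}=a_jb_k/(1+a_j^2b_k^2)^{1/2}$. Let $\rho=\max\rho_{jk}$, and define

$$\mathbf C=(\rho_{jk}^2)\in\mathbb R^{d_1\times d_2},\qquad s=\|\mathbf C\|_s,\qquad \lambda=\frac{Ns}{\sqrt{p_1p_2}}, \tag{2.2}$$

where $\|\cdot\|_s$ is the spectral norm.

Take $N$ orthonormal contrasts of the observations, transform each response to $\mathbf G_1^T\boldsymbol\Sigma_1^{-1/2}\mathbf Y\boldsymbol\Sigma_2^{-1/2}\mathbf G_2$, and scale its elements to unit variance. This gives the reduced model

$$Y_{i,jk}=\rho_{jk}(\mathbf A_1\mathbf X_i\mathbf A_2^T)_{jk}+(1-\rho_{jk}^2)^{1/2}e_{i,jk},\qquad i=1,\ldots,N, \tag{2.3}$$

with independent standard normal errors. The target becomes $\boldsymbol\xi=\mathbf D_2\mathbf A_2\otimes\mathbf D_1\mathbf A_1$, under relative squared Frobenius loss.

### 2.3 Model estimation

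Let $\mathbf Z_i$ have elements $\rho_{jk}Y_{i,jk}$. Write $\mathbf X_i^{(k)}$ for $\mathbf X_i$ if $k$ is odd and for $\mathbf X_i^T$ if $k$ is even. For words in the letters $1,\ldots,N$, set $\mathbf H_\emptyset=\mathbf I$, $\mathbf H_{i_1}=\mathbf X_{i_1}$ and

$$\mathbf H_{i_1\cdots i_k}=\mathbf H_{i_1\cdots i_{k-1}}\mathbf X_{i_k}^{(k)}-1\{i_{k-1}=i_k\}\,\mathbf H_{i_1\cdots i_{k-2}}\,\mathrm E\big(\mathbf X_1^{(k-1)}\mathbf X_1^{(k)}\big). \tag{2.4}$$

Denote the result for a word $w$ by $\mathbf H_w(\mathbf X)$, and define $\mathbf H_w(\mathbf Z)$ in the same way. The expectations in (2.4) are the row and column covariance matrices, which are constant over the orbit.

For $\lambda>1$, let $\ell$ be the least positive odd integer with $\lambda^\ell\ge p_1^3$. Our estimator of $\boldsymbol\xi$ is a nonrandom multiple of

$$\mathbf T=(Ns)^{-\ell}\sum_{w\in\{1,\ldots,N\}^\ell}\mathrm{vec}\{\mathbf H_w(\mathbf Z)\}\,\mathrm{vec}\{\mathbf H_w(\mathbf X)\}^T. \tag{2.5}$$

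The words need not be enumerated. Recursion (2.4) updates the last two matrices linearly, by a rule that depends only on the position and the last two letters. Form the Kronecker products of these two matrices for $\mathbf Z$ with those for $\mathbf X$, and sum over words with a given last letter. The resulting $4N$ sums obey a linear recursion, so $\mathbf T$ is computable in time polynomial in $N$, $p_1$, $p_2$ and $\ell$.

## 3 Review of zonal polynomials and Jucys–Murphy elements

We identify a partition $\kappa$ with its diagram of boxes $(i,j)$, where $i$ is the row. The partition $2\kappa$ has every row doubled. Let $\chi^\omega$ be the irreducible character of the symmetric group $S_k$ indexed by the partition $\omega$. For $\sigma\in S_k$, let $\mathrm{cyc}(\sigma)$ be its number of cycles, and let $t_\sigma(\mathbf U)$ be the product of $\mathrm{tr}(\mathbf U^j)$ over its cycle lengths $j$. Throughout, $\mathbf O$ is a Haar distributed orthogonal matrix.

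The following facts on the zonal polynomials $Z_\kappa$ are in James (1964) and Macdonald (1995, Chapters VI and VII). They are normalized so that $Z_\kappa(\mathbf I_x)=\prod_{(i,j)\in\kappa}(x+2j-i-1)$. For $\mathbf S\in\mathbb R^{p\times p}$, let $\psi_\kappa(\mathbf S)=Z_\kappa(\mathbf S)/Z_\kappa(\mathbf I_p)$ if $\kappa$ has at most $p$ rows, and let it be zero otherwise. For $\mathbf M\in\mathbb R^{p\times p}$ and $\sigma\in S_k$,

$$\mathrm E\,t_\sigma(\mathbf M\mathbf O)=\sum_{|\kappa|=k/2}\chi^{2\kappa}(\sigma)\,\psi_\kappa(\mathbf M\mathbf M^T), \tag{3.1}$$

which is zero for odd $k$. In every dimension,

$$(\mathrm{tr}\,\mathbf S)^k=\sum_{|\kappa|=k}m_\kappa Z_\kappa(\mathbf S),\qquad (\mathrm{tr}\,\mathbf S)Z_\kappa(\mathbf S)=\sum_{\kappa'}q(\kappa'|\kappa)Z_{\kappa'}(\mathbf S). \tag{3.2}$$

Here $m_\kappa=\chi^{2\kappa}(\mathrm{id})/(2k-1)!!$, the partition $\kappa'$ adds one box to $\kappa$, and $q\ge0$.

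If $\mathbf S>0$, $\kappa$ has at most $p$ rows and $\det_i$ denotes the leading minor of order $i$, then

$$\psi_\kappa(\mathbf S)=\mathrm E\prod_{i=1}^p\{{\det}_i(\mathbf O\mathbf S\mathbf O^T)\}^{\kappa_i-\kappa_{i+1}},\qquad\kappa_{p+1}=0. \tag{3.3}$$

The right side is defined for all $\kappa\in\mathbb R^p$ and is symmetric in the variables $\kappa_i-i/2$ (Faraut and Korányi, 1994, Chapters XI and XIV).

The Jucys–Murphy elements $J_i=\sum_{j<i}(j\ i)$ act by left multiplication on $\mathbb R^{S_k}$ as commuting symmetric operators. On the isotypic component of shape $\omega$, their joint eigenvalues are the contents $j-i$ of the boxes of $\omega$, listed in the order of a standard tableau (Okounkov and Vershik, 1996).

## 4 Theoretical properties

We begin with a bound for arbitrary dimensions. Let $P(k)$ be the number of partitions of $k$, with $P(k)=0$ for noninteger $k$, and let

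$$\Phi(\theta)=\sum_{k\ge0}P(k)\theta^{2k}=\prod_{j\ge1}(1-\theta^{2j})^{-1}.$$

**Proposition 1.** *Under (2.1), let $\theta=\rho^2\max\{1,\,N\sqrt{d_1d_2/(p_1p_2)}\}$. If $\theta<1$, then*

$$\mathcal M\ \ge\ 1-\frac{\sqrt{\Phi'(\theta)}}{(d_1d_2p_1p_2)^{1/4}}.$$

To locate the threshold, we consider sequences of models that satisfy the following condition.

**(A)** $p_1\to\infty$, and the ratios $p_1/p_2$, $d_1/d_2$, $a_j/a_{j'}$ and $b_k/b_{k'}$ are uniformly bounded away from zero and infinity.

The ranks may stay fixed or grow as fast as $p_1$ and $p_2$. There is no further restriction on $r$, $m$ or $\boldsymbol\Sigma$.

**Proposition 2.** *Under (2.1) and (A), suppose that $\limsup\lambda<1$. Suppose also that either (i) $n\to\infty$, or (ii) the $\rho_{jk}$ are all equal and $\limsup\rho<1$. Then $\mathcal M\to1$.*

The next result shows that the constant one cannot be increased. It needs neither (i) nor (ii).

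**Proposition 3.** *Under (2.1) and (A), suppose that $\lambda\to\lambda_0\in(1,\infty)$. Then $\limsup\mathcal M<1$. If also the $\rho_{jk}$ are all equal and $\{d_1p_1/(d_2p_2)\}^{1/2}\to\gamma$, then*

$$\limsup\mathcal M\ \le\ 1-\frac{(1-\lambda_0^{-2})^2}{(1+\gamma/\lambda_0)\{1+1/(\gamma\lambda_0)\}}. \tag{4.1}$$

*Both bounds are achieved by a multiple of (2.5).*

Proposition 1 is derived from the following inequality, which may be useful elsewhere.

**Proposition 4.** *Let $\mathbf U$ be the leading $d\times d$ corner of a $p\times p$ Haar orthogonal matrix, where $1\le d\le p$. For every $k\ge1$,*

$$\frac1{k!}\sum_{\sigma\in S_k}\Big(\frac pd\Big)^{\mathrm{cyc}(\sigma)}\{\mathrm E\,t_\sigma(\mathbf U)\}^2\ \le\ P(k/2).$$

For $d=p$ this is orthogonality of characters. For $d<p$ it gains a factor $d/p$ for each trace, with no restriction on the degree. That factor is the variance of $\mathrm{tr}\,\mathbf U$, and it produces the correct constant in Proposition 1. Collins and Matsumoto (2009) computed the moments of $\mathrm{tr}\,\mathbf U$. The Gaussian comparison (B.1) behind Proposition 4 was suggested by the scalar inequalities of Lebedev–Milin type in Burbea (1987).

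## 5 Applications to envelope models

In the envelope model of Ding and Cook (2018), $\boldsymbol\beta_1=\mathbf L\boldsymbol\eta_1$ and $\boldsymbol\Sigma_1=\mathbf L\boldsymbol\Omega_1\mathbf L^T+\mathbf L_0\boldsymbol\Omega_{10}\mathbf L_0^T$, where $(\mathbf L,\mathbf L_0)$ is orthogonal and $\mathbf L$ has $u_1$ columns. The column parameters have the same form, with envelope dimension $u_2$. The envelopes are constant over an orbit, so all of our results apply.

Since $\boldsymbol\beta_j^T\boldsymbol\Sigma_j^{-1}\boldsymbol\beta_j=\boldsymbol\eta_j^T\boldsymbol\Omega_j^{-1}\boldsymbol\eta_j$, the table $\mathbf C$ does not involve $\boldsymbol\Omega_{10}$ or $\boldsymbol\Omega_{20}$. Large immaterial variation, the usual source of envelope gains, therefore cannot overcome the lower bounds. Moreover, $d_j\le u_j$, so Proposition 1 gives

$$n-1\le\sqrt{\frac{p_1p_2}{u_1u_2}}\quad\Longrightarrow\quad\mathcal M\ge1-\frac{\sqrt{\Phi'(\rho^2)}}{(p_1p_2)^{1/4}}.$$

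As a first example, let $p_1=p_2=p\to\infty$, $d_j=u_j=p/4$ and $\rho_{jk}^2=1/2$. Then $\lambda=(n-1)/8$. Eight observations are asymptotically useless, while ten reduce the risk by a fixed fraction. By (4.1), seventeen reduce it by at least one quarter.

As a second example, let $d_j=u_j=2$ and $\mathbf D_1=\mathbf D_2=\mathrm{diag}(2,1)$. Then $\mathbf C$ has rows $(16/17,\,4/5)$ and $(4/5,\,1/2)$. The threshold is $n\approx0.645\sqrt{p_1p_2}$.

Some questions remain open. We have not treated $\lambda\to1$ or shown that (4.1) is optimal. For bounded $n$ and unequal correlations, Propositions 1 and 3 leave a gap between $\rho^2\sqrt{d_1d_2}$ and $\|\mathbf C\|_s$. Finally, (2.5) uses knowledge of the orbit, and estimating the orbit may require more observations.

# SUPPLEMENTARY MATERIALS

## A. Reduction to a second moment

Any estimator in (2.3) yields one in (2.1) with the same risk.

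For lower bounds, give $\mathbf A_1$ and $\mathbf A_2$ independent uniform priors, and give $\mathrm{vec}(\boldsymbol\mu)$ the prior $N(0,\tau^2\mathbf I)$. Given the parameters, the sample means are independent of the contrasts. As $\tau\to\infty$, their law given $(\mathbf A_1,\mathbf A_2)$ is within total variation $o(1)$ of a law free of $(\mathbf A_1,\mathbf A_2)$. Estimators can be projected onto a ball containing the target, so the loss can be taken bounded. The standardized response coordinates discarded in (2.3) are independent noise. Hence $\mathcal M$ is at least the Bayes risk in (2.3):

$$\mathcal M\ge1-\Delta,\qquad \Delta=\mathrm E\|\mathrm E(\boldsymbol\xi\mid\text{data})\|_F^2/\|\boldsymbol\xi\|_F^2. \tag{A.1}$$

Let $Q$ be the law under which all elements of the $\mathbf X_i$ and $\mathbf Y_i$ in (2.3) are independent standard normal. Let $L_{\mathbf A}$ be the likelihood ratio of (2.3) to $Q$, and let $L$ be its prior mean. Let $\boldsymbol\Lambda$ be the diagonal matrix of the $\rho_{jk}$, in vec order. A Gaussian integral gives

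$$\mathrm E_Q(L_{\mathbf A}L_{\mathbf A'})=K(\mathbf U,\mathbf V):=\det\{\mathbf I-\boldsymbol\Lambda(\mathbf V\otimes\mathbf U)\boldsymbol\Lambda\}^{-N}, \tag{A.2}$$

where $\mathbf U=\mathbf A_1\mathbf A_1'^T$ and $\mathbf V=\mathbf A_2\mathbf A_2'^T$. For independent prior draws $\mathbf A$ and $\mathbf A'$, these are independent corners of Haar orthogonal matrices of orders $p_1$ and $p_2$.

## B. Proof of Proposition 4

Let $\alpha=d/p$. Define $w(x)=(d+x)/(p+x)$ for $x>-d$ and $w(x)=0$ otherwise, and put $W_k=\prod_{i\le k}w(J_i)$. On the component of shape $\omega$, this operator is the scalar

$$w_\omega=\prod_{(i,j)\in\omega}w(j-i).$$

This scalar is positive if $\omega$ has at most $d$ rows and is zero otherwise. Let $B_k$ be pointwise multiplication by $\alpha^{\mathrm{cyc}(\sigma)}$ on $\mathbb R^{S_k}$. We first show that, in the positive semidefinite order,

$$W_k\le B_k. \tag{B.1}$$

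If $d=p$, then $W_k$ is a projection and $B_k=I$. For $d<p$ we use induction, starting from $W_1=B_1=\alpha$.

Let $\Pi$ be the coordinate projection onto the permutations that fix $k$. Regard $W_{k-1}$ as acting on $\mathbb R^{S_k}$. It commutes with both $\Pi$ and $J_k$. On its range the first $k-1$ boxes occupy at most $d$ rows, so $J_k\ge-d$. On this range, therefore, $p+J_k>0$ and

$$w(J_k)=I-(p-d)(p+J_k)^{-1}.$$

If $\sigma$ fixes $k$ and $j<k$, then $(j\ k)\sigma$ does not fix $k$. Thus $\Pi(p+J_k)\Pi=p\Pi$. It follows that $(p+J_k)^{1/2}\Pi(p+J_k)^{1/2}\le pI$, or equivalently $(p+J_k)^{-1}\ge\Pi/p$. Multiplying by the commuting operator $W_{k-1}$ gives

$$W_k\le W_{k-1}\{I-(1-\alpha)\Pi\}.$$

The right side is block diagonal over $S_{k-1}$ and the cosets $S_{k-1}(j\ k)$, $j<k$. Its block is $\alpha W_{k-1}$ on the first and $W_{k-1}$ on each of the others. A permutation $\sigma\in S_{k-1}$ gains one cycle when regarded as an element of $S_k$, whereas $\sigma(j\ k)$ has the original number of cycles. The corresponding blocks of $B_k$ are thus $\alpha B_{k-1}$ and $B_{k-1}$. This proves (B.1).

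Inequality (B.1) is equivalent to $W_k^{1/2}B_k^{-1}W_k^{1/2}\le I$. Hence $\langle\phi,B_k^{-1}\phi\rangle\le\langle\phi,W_k^\dagger\phi\rangle$ for every $\phi$ in the range of $W_k$, where $\dagger$ denotes the Moore–Penrose inverse.

Take $\phi(\sigma)=\mathrm E\,t_\sigma(\mathbf U)$. By (3.1), with $\mathbf M$ a coordinate projection of rank $d$,

$$\phi=\sum_\kappa\frac{Z_\kappa(\mathbf I_d)}{Z_\kappa(\mathbf I_p)}\chi^{2\kappa},$$

where $|\kappa|=k/2$ and $\kappa$ has at most $d$ rows. So $\phi$ lies in the range of $W_k$. Put $z=2j-i-1$. The box $(i,j)$ of $\kappa$ corresponds to two boxes of $2\kappa$, with contents $z$ and $z+1$. By orthogonality of characters,

$$\frac{\langle\phi,W_k^\dagger\phi\rangle}{k!}=\sum_\kappa\frac{Z_\kappa(\mathbf I_d)^2}{Z_\kappa(\mathbf I_p)^2\,w_{2\kappa}}=\sum_\kappa\prod_{(i,j)\in\kappa}\frac{(d+z)(p+z+1)}{(p+z)(d+z+1)}.$$

Each factor lies in $(0,1]$, because $0<d+z\le p+z$. There are at most $P(k/2)$ terms. ∎

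## C. Proof of Proposition 1

We may assume that every $\rho_{jk}$ in (2.3) equals $\rho$, while keeping the target $\boldsymbol\xi$. Indeed, the original data can be simulated from that model by multiplying $Y_{i,jk}$ by $\rho_{jk}/\rho$ and adding independent normal noise of variance $1-\rho_{jk}^2/\rho^2$.

Let $\mathbf M=\mathrm E(\mathbf A_2\otimes\mathbf A_1\mid\text{data})$. The model and prior are now invariant under orthogonal transformations of the rows and columns of the responses. Hence $\mathrm E(\mathbf M\mathbf M^T)$ is a multiple of the identity, and $\Delta=\mathrm E\|\mathbf M\|_F^2/(d_1d_2)$ for any $\mathbf D_1$ and $\mathbf D_2$. Since $\|\mathbf M\|_F^2\le d_1d_2$, the Cauchy–Schwarz inequality and (A.2) give

$$\Delta\le\frac{\mathrm E_Q\|L\mathbf M\|_F}{\sqrt{d_1d_2}}\le\Big(\frac{S}{d_1d_2}\Big)^{1/2},\qquad S=\mathrm E_Q\|L\mathbf M\|_F^2=\mathrm E\{\mathrm{tr}\,\mathbf U\ \mathrm{tr}\,\mathbf V\ K(\mathbf U,\mathbf V)\}. \tag{C.1}$$

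The cycle index formula gives the uniformly convergent expansion

$$K=\exp\Big\{N\sum_{j\ge1}\frac{\rho^{2j}}j\,\mathrm{tr}(\mathbf U^j)\,\mathrm{tr}(\mathbf V^j)\Big\}=\sum_{k\ge0}\frac{\rho^{2k}}{k!}\sum_{\sigma\in S_k}N^{\mathrm{cyc}(\sigma)}t_\sigma(\mathbf U)t_\sigma(\mathbf V).$$

Put $\bar\alpha=\sqrt{d_1d_2/(p_1p_2)}$. By the definition of $\theta$, we have $\rho^{2k}N^{\mathrm{cyc}(\sigma)}\le\theta^k\bar\alpha^{-\mathrm{cyc}(\sigma)}$. Multiplication by $\mathrm{tr}\,\mathbf U\ \mathrm{tr}\,\mathbf V$ adjoins a fixed point to $\sigma$. Therefore

$$S\le\bar\alpha\sum_{k\ge0}\frac{\theta^k}{k!}\sum_{\sigma\in S_{k+1}}\bar\alpha^{-\mathrm{cyc}(\sigma)}\,|\mathrm E\,t_\sigma(\mathbf U)|\,|\mathrm E\,t_\sigma(\mathbf V)|\le\bar\alpha\sum_{k\ge0}(k+1)P\Big(\frac{k+1}2\Big)\theta^k=\bar\alpha\,\Phi'(\theta).$$

The second inequality uses Cauchy–Schwarz and Proposition 4. Substitution in (C.1) and (A.1) completes the proof. ∎

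## D. Proof of Proposition 2

We need a sub-Gaussian bound with the exact variance. The monotonicity step in its proof is the argument of Sra (2016) and McSwiggen and Novak (2022).

**Lemma 1.** *For $\mathbf M\in\mathbb R^{p\times p}$, $\ \mathrm E\exp\{\mathrm{tr}(\mathbf M\mathbf O)\}\le\exp\{\|\mathbf M\|_F^2/(2p)\}$.*

*Proof.* By continuity, assume that $\mathbf S=\mathbf M\mathbf M^T>0$. Fix $\kappa$ with at most $p$ rows. If $\kappa'$ adds the box $(i,j)$, let $z(\kappa')=2j-i-1$. Evaluating the second identity in (3.2) at $\mathbf I_x$ for all large $x$ shows that $\sum q(\kappa'|\kappa)=1$ and $\sum q(\kappa'|\kappa)z(\kappa')=0$.

The right side of (3.3) is convex in $\kappa$ and symmetric in $l_i=\kappa_i-i/2$. For $i<i'$, the pair $(l_i,l_{i'}+1)$ is a convex combination of $(l_i+1,l_{i'})$ and $(l_{i'},l_i+1)$. Thus adding the box in an earlier row gives a value of $\psi_{\kappa'}(\mathbf S)$ at least as large. A box in row $p+1$ gives the value zero. Hence $\psi_{\kappa'}(\mathbf S)$ is nondecreasing in $z(\kappa')$, and $\sum q\,z\,\psi_{\kappa'}\ge0$. By (3.2),

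$$(\mathrm{tr}\,\mathbf S)\psi_\kappa=\sum_{\kappa'}q(\kappa'|\kappa)\{p+z(\kappa')\}\psi_{\kappa'}\ge p\sum_{\kappa'}q(\kappa'|\kappa)\psi_{\kappa'}.$$

Both sides vanish if $\kappa$ has more than $p$ rows. Also, (3.2) implies $m_{\kappa'}=\sum_\kappa m_\kappa q(\kappa'|\kappa)$. Induction now gives $\sum_{|\kappa|=k}m_\kappa\psi_\kappa\le(\mathrm{tr}\,\mathbf S/p)^k$. By (3.1), the odd moments of $\mathrm{tr}(\mathbf M\mathbf O)$ vanish, and its moment of order $2k$ is at most $(2k-1)!!\,(\mathrm{tr}\,\mathbf S/p)^k$. Summing the exponential series proves the lemma. ∎

Case (ii) of Proposition 2 follows from Proposition 1, because then $\theta=\max(\rho^2,\lambda)$.

Consider case (i), and write $p=p_1$ and $d=d_1$. Under (A) the elements of $\mathbf C$ are within a constant factor of each other, so $s\asymp\rho^2d$. Since $\lambda$ is bounded,

$$N\rho^2d=O(p). \tag{D.1}$$

As $N\to\infty$, it suffices by passing to subsequences to treat the two cases $\rho\to0$ and $d/p\to0$.

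Let $\mathbf A$ and $\mathbf A'$ be conditionally independent posterior draws, and let $\mathbf u$ and $\mathbf v$ be the diagonals of the resulting $\mathbf U$ and $\mathbf V$. Then

$$\Delta=\mathrm E\Big\{\frac{\sum_j a_j^2U_{jj}}{\sum_j a_j^2}\cdot\frac{\sum_k b_k^2V_{kk}}{\sum_k b_k^2}\Big\}.$$

The quantity in braces is at most one, and by (A) it is $O(\|\mathbf u\|/\sqrt d)$. So it suffices to show that $F=\{\|\mathbf u\|^2\ge\eta d\}$ has vanishing probability for each $\eta>0$. If $\varpi$ is its posterior probability, then

$$\Pr(F)=\mathrm E_Q(L\varpi)\le\{\mathrm E_Q(L^2\varpi)\}^{1/2}=\{\mathrm E(1_FK)\}^{1/2},$$

where the last expectation is over independent prior draws. Fix $\lambda'$ with $\limsup\lambda<\lambda'<1$. Write $\mathbf W=\mathbf V\otimes\mathbf U$, so that

$$\log K=N\sum_{k\ge1}k^{-1}\,\mathrm{tr}\{(\boldsymbol\Lambda\mathbf W\boldsymbol\Lambda)^k\}. \tag{D.2}$$

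*The case $\rho\to0$.* The first term of (D.2) is

$$N\mathbf u^T\mathbf C\mathbf v\le\tfrac\lambda2\big(p_1\|\mathbf u\|^2+p_2\|\mathbf v\|^2\big).$$

The other terms sum to at most $Nd_1d_2\rho^4/(1-\rho^2)$, which is $o(pd)$ by (D.1). For an independent standard normal vector $\mathbf g$, Lemma 1 gives

$$\mathrm E\,e^{\lambda'p\|\mathbf u\|^2/2}=\mathrm E\,e^{\sqrt{\lambda'p}\,\mathbf g^T\mathbf u}\le\mathrm E\,e^{\lambda'\|\mathbf g\|^2/2}=(1-\lambda')^{-d/2}.$$

The same argument applies to $\mathbf v$. Therefore $\mathrm E(1_FK)\le\exp\{-(\lambda'-\lambda)\eta pd/2+o(pd)\}\to0$.

*The case $d/p\to0$.* Let $|\mathbf W|=(\mathbf W^T\mathbf W)^{1/2}$. By the polar decomposition, $\mathbf W=|\mathbf W^T|^{1/2}\mathbf R\,|\mathbf W|^{1/2}$ for some orthogonal $\mathbf R$. Hölder's inequality for Schatten norms gives

$$|\mathrm{tr}\{(\boldsymbol\Lambda\mathbf W\boldsymbol\Lambda)^k\}|^2\le\mathrm{tr}\{(\boldsymbol\Lambda|\mathbf W^T|\boldsymbol\Lambda)^k\}\ \mathrm{tr}\{(\boldsymbol\Lambda|\mathbf W|\boldsymbol\Lambda)^k\}.$$

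The Lieb–Thirring inequality states that $\mathrm{tr}\{(\boldsymbol\Lambda\mathbf B\boldsymbol\Lambda)^k\}\le\mathrm{tr}(\boldsymbol\Lambda^{2k}\mathbf B^k)$ for $\mathbf B\ge0$ (Bhatia, 1997, Section IX.2). Since $\boldsymbol\Lambda\le\mathbf I$,

$$\mathrm{tr}\{(\boldsymbol\Lambda|\mathbf W|\boldsymbol\Lambda)^k\}\le\sum_{i,j}C_{ij}(|\mathbf U|^k)_{ii}(|\mathbf V|^k)_{jj}\le s\,\{\mathrm{tr}(|\mathbf U|^{2k})\,\mathrm{tr}(|\mathbf V|^{2k})\}^{1/2}.$$

The same bound holds with $\mathbf W^T$ on the left. The $k$th term of (D.2) is thus at most $\lambda\{p_1\mathrm{tr}(|\mathbf U|^{2k})+p_2\mathrm{tr}(|\mathbf V|^{2k})\}/(2k)$. Summing gives

$$K\le\det(\mathbf I-\mathbf U^T\mathbf U)^{-\lambda p_1/2}\det(\mathbf I-\mathbf V^T\mathbf V)^{-\lambda p_2/2}.$$

For $p\ge2d$, $\det(\mathbf I-\mathbf U^T\mathbf U)$ has the Wilks distribution, that of a product of independent $\mathrm{Beta}\{(p-d-j+1)/2,\,d/2\}$ variables, $j=1,\ldots,d$ (Muirhead, 1982, Section 10.5). If $B\sim\mathrm{Beta}(a,b)$, $t\ge0$ and $a-t\ge1$, then

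$$\log\mathrm EB^{-t}\le tb\,(\log\Gamma)''(a-t)\le2tb/(a-t).$$

Hence $\mathrm E\det(\mathbf I-\mathbf U^T\mathbf U)^{-\lambda'p/2}=e^{O(d^2)}$, and likewise for $\mathbf V$. On $F$ we have $\det(\mathbf I-\mathbf U^T\mathbf U)\le e^{-\eta d}$. Therefore $\mathrm E(1_FK)\le\exp\{-(\lambda'-\lambda)\eta pd/2+O(d^2)\}\to0$. ∎

## E. Proof of Proposition 3

The statistic $\mathbf T$ is equivariant, so we may take $\mathbf A_j=(\mathbf I,\mathbf 0)$. Then

$$\mathrm{var}(Z_{i,jk})=\mathrm{cov}(Z_{i,jk},X_{i,jk})=C_{jk},$$

and elements with different indices are independent. Write $p=p_1$ and $d=d_1$, and note that $\ell\asymp\log p$. The constant $c\ge1$ depends only on the bounds in (A) and may change between lines.

Let $\mathbf x$ and $\mathbf y$ be the positive unit vectors with $\mathbf C\mathbf y=s\mathbf x$ and $\mathbf C^T\mathbf x=s\mathbf y$, and put $\Gamma_{jk}=C_{jk}/(sx_jy_k)$. Under (A), $x_j\asymp y_k\asymp d^{-1/2}$ and $\Gamma_{jk}\asymp1$. Moreover,

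$$\sum_k\Gamma_{jk}y_k^2=\sum_j\Gamma_{jk}x_j^2=1. \tag{E.1}$$

Unrolling (2.4) expresses $\mathbf H_w$ as a sum over sets of disjoint pairs of consecutive factors. Each chosen pair is replaced by minus its expectation. By Isserlis' formula and inclusion–exclusion, the expectation of a product of elements of such matrices is a sum over *admissible* pairings of the factors. These are the pairings that never join consecutive factors of the same word. Every term is nonnegative.

**The mean.** In $\mathrm E\{\mathbf H_w(\mathbf Z)_{jk}\mathbf H_w(\mathbf X)_{jk}\}$, keep only the pairing that joins equal positions. It contributes the $(j,k)$ element of $\mathbf C(\mathbf C^T\mathbf C)^{(\ell-1)/2}$, which is at least $(\min\Gamma)s^\ell x_jy_k$. Therefore

$$\mathrm E\langle\mathbf T,\boldsymbol\xi\rangle\ge(\min\Gamma)\sum_{j,k}a_jb_kx_jy_k\ge c_0\|\boldsymbol\xi\|_F \tag{E.2}$$

for a constant $c_0>0$. If the correlations are equal, we can take $c_0=1$.

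**The second moment.** We have

$$\mathrm E\|\mathbf T\|_F^2=(Ns)^{-2\ell}\sum_{w,w'}\mathrm E\,\langle\mathbf H_w(\mathbf X),\mathbf H_{w'}(\mathbf X)\rangle\langle\mathbf H_w(\mathbf Z),\mathbf H_{w'}(\mathbf Z)\rangle.$$

Call the $4\ell$ factors *slots*. A slot has a side ($X$ or $Z$), a word ($w$ or $w'$) and a position. Slots that differ only in side are *twins*, and they carry the same letter.

Join two slots by a *row link* or a *column link* if they share a row or column summation index. Thus consecutive positions of a word are linked. On each side there are also two *end links* between the words: a row link at position $1$ and a column link at position $\ell$. The links on each side form one cycle, alternating in type.

Fix an admissible pairing $\pi$, and call its pairs *edges*. It has $e$ edges of type $XX$, $e$ of type $ZZ$, and $2(\ell-e)$ *cross* edges. We use three further objects.

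- A *loop* is a cycle that alternates between edges and the twin relation. The letter is constant on a loop.
- A *face* $F$ is a cycle that alternates between edges and links of one type. Its length $|F|$ is its number of edges. The row or column index is constant on a face. A face is *pure* if it contains only $X$ slots. Let $f_1$ and $f_2$ count the pure row and pure column faces.
- The multigraph $G$ has the nonpure faces as vertices. Each of the $2\ell-e$ edges not of type $XX$ joins its row face to its column face. This graph is connected, because linked $Z$ slots share a face.

Define

$$\delta=2\ell-e-\#\text{loops},\qquad h=e-f_1-f_2,\qquad g=\#\text{edges}(G)-\#\text{vertices}(G).$$

Then $2(h+g)=\sum_F(|F|-2)$. By admissibility, a face of length one contains an end link. Hence $f_j\le(e+1)/2$ and $h\ge-1$. Connectedness gives $g\ge-1$. A face meeting both sides contains at least two cross edges, so $G$ has at most two vertices of degree one.

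Summing over letters and indices shows that $\pi$ contributes

$$v(\pi)=\lambda^{-e}N^{-\delta}p_1^{f_1-e/2}p_2^{f_2-e/2}\ \mathrm E\Big\{\prod_{F\in G}z_F^{\deg F-2}\prod_{\text{edges of }G}\Gamma_{jk}\Big\} \tag{E.3}$$

to $\mathrm E\|\mathbf T\|_F^2$. In this expectation the vertices of $G$ receive independent indices. A row face receives $j$ with probability $x_j^2$, and then $z_F=x_j$. A column face receives $k$ with probability $y_k^2$, and then $z_F=y_k$.

Deleting $g+1$ edges of $G$ leaves a spanning tree. By (E.1), the product of the $\Gamma_{jk}$ over a tree has mean one. Also $\sum_{F\in G}|\deg F-2|\le2g+4$ and $-h-\frac12\le f_2-\frac e2\le\frac12$. Consequently,

$$v(\pi)\le c^{h+g+3}\lambda^{-e}N^{-\delta}p^{-h}d^{-g}. \tag{E.4}$$

For $i,j\ge0$ with $i+j<\ell$, define the *ladder* $\pi_{ij}$ as follows. At the first $i$ and the last $j$ positions, it joins $w$ to $w'$ on each side. Elsewhere it joins twins. A ladder has $e=i+j$ and $\delta=h=g=0$.

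**Lemma 2.** *The following hold for admissible pairings.*

*(a) $\delta\ge0$ and $g\le h+8\delta$.*

*(b) At most $(5\ell)^{12k+26}$ pairings have $h+g=k$.*

*(c) If $e<\ell$, then $h,g\ge0$. If also $h=g=0$, then $\pi$ is a ladder or $e+\delta\ge\ell/4$.*

*Proof.* (a) A loop has equally many $XX$ and $ZZ$ edges. If it has $b$ edges, of which $a\le b/2$ are $XX$, it contributes $b-a-1\ge0$ to $\delta$. The contribution is zero exactly when the loop is a single twin edge, or an $XX$ edge together with its copy on the $Z$ side. Call the other loops *irregular*. Each contributes at least $b/4$, so irregular loops contain at most $4\delta$ edges.

Let $\pi'$ consist of the $XX$ edges of $\pi$, their copies on the $Z$ side, and twin edges elsewhere. It differs from $\pi$ in at most $4\delta$ edges. It has $2(f_1+f_2)$ faces confined to one side. Each of its other faces contains exactly two twin edges, so there are $2(\ell-e)$ of those. Thus $\pi'$ has $2\ell-2h$ faces. All but at most $8\delta$ of them are faces of $\pi$, which has $2\ell-h-g$ faces. This proves (a).

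(b) At most four faces have length one, and $|F|\le3(|F|-2)$ when $|F|\ge3$. So at most $6k+12$ links lie in faces of length three or more. Across any other link, the partner of one slot determines the partner of the next, because the two partners are joined by a link of the same type.

Hence $\pi$ is determined by the partner of one starting slot on each cycle, the list of exceptional links, and the partner following each of them. There are at most $(4\ell)^2(16\ell^2+1)^{6k+12}\le(5\ell)^{12k+26}$ choices.

(c) If a face has length one, delete its edge, its link and its two slots. Merge the two other links at these slots into a new end link. This removes either one $XX$ edge and one pure face, or one leaf of $G$. So it preserves $h$ and $g$.

Repeat until no face has length one. Cross edges are never deleted, so both cycles survive. Every remaining face has length at least two, and every vertex of $G$ has degree at least two. Hence $h,g\ge0$.

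If $h=g=0$, every remaining face has length two. Then $\pi$ maps links to links of the same type. Since it has a cross edge, it is an isomorphism between the two remaining cycles. Suppose that the deletions removed the first $i$ and last $j$ positions on the $X$ side, and the first $i'$ and last $j'$ on the $Z$ side. Then $i+j=i'+j'=e$.

Suppose that $\pi$ has twin edges at position $k$ of $w$ and at position $k'$ of $w'$. The path between these positions through the initial end link has $k+k'-2i-1$ links on the $X$ side and $k+k'-2i'-1$ on the $Z$ side. Both paths start with the same type of link, so $\pi$ maps one onto the other. Thus $i=i'$ and $j=j'$. An isomorphism of the cycles is determined by one value, so $\pi=\pi_{ij}$.

Otherwise, one word has no twin edge. The $\ell-e$ cross edges at its $X$ slots then lie in irregular loops, and $\ell-e\le4\delta$. ∎

**Summation.** Since $s\le\sqrt{d_1d_2}$, we have $N\ge\lambda$ and $Nd\ge p/c$. Let $k=h+g$. The pairings other than ladders fall into three classes.

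1. *$e<\ell$ and $k\ge1$.* Here $N^{-\delta}d^{-g}\le(Nd)^{-\min(\delta,g)}$, and Lemma 2(a) gives $h+\min(\delta,g)\ge k/8$. So (E.4) is at most $c^{k+3}p^{-k/8}$. By Lemma 2(b), the total is at most $\sum_{k\ge1}(5\ell)^{12k+26}c^{k+3}p^{-k/8}=o(1)$.

2. *$e=\ell$.* Replacing $h$ and $g$ by their positive parts costs a factor of at most $p^2$ and preserves Lemma 2(a). As $\lambda^{-\ell}\le p^{-3}$, the same argument bounds (E.4) by $c^{k+3}p^{-1-\max(k,0)/8}$. Summing over $k\ge-2$ gives $o(1)$.

3. *$e<\ell$ and $k=0$.* By Lemma 2(b) and (c), the total is at most $c(5\ell)^{26}\lambda^{-\ell/4}=o(1)$.

By (E.4), $v(\pi_{ij})\le c\lambda^{-i-j}$. Hence $\limsup\mathrm E\|\mathbf T\|_F^2\le V$ for a finite constant $V>0$. Take $\hat{\boldsymbol\xi}=(c_0/V)\|\boldsymbol\xi\|_F\mathbf T$, noting that $\|\boldsymbol\xi\|_F$ is constant over the orbit. By (E.2), its relative risk is at most $1-c_0^2/V+o(1)$. This proves the first assertion.

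With equal correlations, $\Gamma_{jk}=1$, $x_j=d_1^{-1/2}$ and $y_k=d_2^{-1/2}$. A ladder has $f_1+\ell-e$ nonpure row faces and $f_2+\ell-e$ nonpure column faces. It also has $f_1+f_2=e$ and $f_1-f_2=1\{i\text{ odd}\}-1\{j\text{ odd}\}$. So (E.3) becomes

$$v(\pi_{ij})=\lambda^{-i-j}\Big(\frac{d_1p_1}{d_2p_2}\Big)^{(f_1-f_2)/2}.$$

Summing over $i$ and $j$ shows that we can take

$$V=\frac{(1+\gamma/\lambda_0)\{1+1/(\gamma\lambda_0)\}}{(1-\lambda_0^{-2})^2}.$$

Since $c_0=1$, this gives (4.1). ∎

## References

Aharony, O., Marsano, J., Minwalla, S., Papadodimas, K. and Van Raamsdonk, M. (2004). The Hagedorn/deconfinement phase transition in weakly coupled large $N$ gauge theories. *Adv. Theor. Math. Phys.* 8.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

Bettache, N. and Butucea, C. (2023). Two-sided matrix regression. arXiv:2303.04694.

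Bhatia, R. (1997). *Matrix Analysis*. Springer.

Burbea, J. (1987). Sharp inequalities for holomorphic functions. *Illinois J. Math.* 31.

Chen, Y.-J. and Tang, M. (2024). Regression for matrix-valued data via Kronecker products factorization. arXiv:2404.19220.

Collins, B. and Matsumoto, S. (2009). On some properties of orthogonal Weingarten functions. *J. Math. Phys.* 50.

Derksen, H. and Makam, V. (2021). Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM J. Appl. Algebra Geom.* 5.

Diaconis, P. and Shahshahani, M. (1994). On the eigenvalues of random matrices. *J. Appl. Probab.* 31A.

Ding, S. and Cook, R. D. (2018). Matrix variate regressions and envelope models. *J. R. Stat. Soc. B* 80. arXiv:1605.01485.

Drton, M., Kuriki, S. and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. *Ann. Statist.* 49.

Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones*. Oxford University Press.

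Hoff, P. D. (2015). Multilinear tensor regression for longitudinal relational data. *Ann. Appl. Stat.* 9.

Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *Proc. FOCS*.

James, A. T. (1964). Distributions of matrix variates and latent roots derived from normal samples. *Ann. Math. Statist.* 35.

Krzakala, F., Mergny, P. and Piccolo, V. (2026). Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.

Macdonald, I. G. (1995). *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford University Press.

McSwiggen, C. and Novak, J. (2022). Majorization and spherical functions. *Int. Math. Res. Not.*

Mossel, E., Neeman, J. and Sly, A. (2018). A proof of the block model threshold conjecture. *Combinatorica* 38.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Okounkov, A. and Vershik, A. (1996). A new approach to representation theory of symmetric groups. *Selecta Math.* 2.

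Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

Schülke, C., Schniter, P. and Zdeborová, L. (2016). Phase diagram of matrix compressed sensing. *Phys. Rev. E* 94.

Sra, S. (2016). On inequalities for normalized Schur functions. *European J. Combin.* 51.

Yang, X., Sen, S. and Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
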